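# The Price of an Unknown Link in Generalized Topic Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized topic model of Blum and Haghtalab, a paragraph $\mathbf x$ belongs to topic $i$ to degree $f(\mathbf v_i\cdot\mathbf x)$, and the learner must predict these degrees from unlabeled documents. When the link $f$ is the identity, finitely many noise-free documents give an exact predictor. When $f$ is an unknown increasing function, their method still finds the vectors $\mathbf v_i$, but it does not find $f$ and so gives no predictor.

We determine how well one can predict in this setting. With $k\ge3$ topics, uniformly distributed mixtures and $m\ge Ck^4$ documents, the optimal $\ell_1$ error is
$$\Theta\left(\frac1m\sqrt{\frac{\ln k}{k}}\right),$$
with absolute constants. The lower bound holds even if the $\mathbf v_i$ are given and the slope of $f$ is within one percent of 1. The upper bound is attained in polynomial time for every continuous increasing link. For fixed $k\ge 3$, the rate $1/m$ also holds when the mixture distribution is unknown and has a density bounded above and below. With two topics, the rate is $m^{-1/2}$ for uniform mixtures, and learning is impossible when the mixture distribution is unknown.

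## 1 Introduction

A topic model describes a document by a mixture $\mathbf w$ of $k$ topics. In the classical models, expected word frequencies are linear in $\mathbf w$ (Blei et al., 2003; Arora et al., 2012). Recent minimax results also concern linear mixing (Fan et al., 2026; Nguyen and Ho, 2026).

Blum and Haghtalab (2016) proposed a model in which paragraphs can have almost any distribution, provided that each paragraph $\mathbf x$ of a document satisfies $f(\mathbf v_i\cdot\mathbf x)=w_i$. Their goal is to predict the mixture of a new document. For the identity link and no noise, they achieve zero error. In their Section 5.3 they allow an unknown increasing link and recover the vectors $\mathbf v_i$.

Knowing $\mathbf v_i$ tells us which of two articles is more about medicine. It does not tell us whether either article is 10% or 40% about medicine. For that we need $f$, and we have no labels. There are two sources of information. If the distribution of $\mathbf w$ is known, we can match the quantiles of the scores $t_i=\mathbf v_i\cdot\mathbf x$ to those of the weights, which has error of order $m^{-1/2}$. In addition, every document gives one exact equation,
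$$f(t_1)+\dots+f(t_k)=1.$$

We find out how much these equations are worth. The optimal error from $m$ documents is as follows.

| Distribution of mixtures | $k=2$ | $k\ge3$ |
|---|---|---|
| Unknown, density bounded above and below | does not tend to 0 | $\Theta(1/m)$ for fixed $k$ |
| Uniform (Dirichlet with parameter 1) | $\Theta(m^{-1/2})$ | $\Theta\big(\sqrt{\ln k/k}\,/\,m\big)$ for $m\ge Ck^4$ |

Thus the exact prediction guarantee does not extend to unknown links, even to links close to the identity.

The logarithm in the rate has a concrete cause. Most of the prediction error comes from weights of size about $1/k$. But a typical document has weights as large as $(\ln k)/k$, and each of the $\ln k$ intervals of length $1/k$ in that range adds equal uncertainty to its equation. So only a $1/\ln k$ share of the equations constrains the link where it matters. Our lower bound makes this precise by following a random projection through Gram–Schmidt orthogonalization.

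That an additive equation in three or more variables identifies its terms up to affine maps is classical, and underlies conjoint measurement (Debreu, 1960; Luce and Tukey, 1964). The closest earlier work is by Yang et al. (2020) and Lyu and Fu (2021), who use the sum-to-one equation to remove unknown distortions from a different simplex-structured mixture model. They prove identifiability, and Lyu and Fu add a finite-sample guarantee for smooth distortions based on uniform convergence. We know of no earlier lower bound for this problem, and no earlier rate faster than $m^{-1/2}$.

We borrow several tools. The lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), restricted to a subspace as in constrained Cramér–Rao bounds (Gorman and Hero, 1990). Here the subspace depends on the data. The algorithm is a form of alternating conditional expectations (Breiman and Friedman, 1985; Donnell et al., 1994). It avoids a factor $\ln m$ by using fresh batches of growing size, an idea from multilevel approximation (Krieg, 2019).

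## 2 Preliminaries

A *link* is a continuous increasing bijection $f:[0,t_{\max}]\to[0,1]$. A *prior* $\mathcal P$ is a distribution over probability vectors in $\mathbb R^k$. We write $\mathcal U$ for the uniform prior, and call $\mathcal P$ *$B$-regular* if its density with respect to $\mathcal U$ lies in $[1/B,B]$.

A document is generated by drawing $\mathbf w\sim\mathcal P$ and revealing the *scores* $t_i=f^{-1}(w_i)$. The error of a predictor $h$ is $\operatorname{err}(h)=\mathbb E\|h(\mathbf t)-\mathbf w\|_1$. A learner *achieves error $\epsilon$* on a class of instances if, on each instance, it outputs $h$ with $\operatorname{err}(h)\le\epsilon$ with probability at least $2/3$.

Throughout, $r=(\ln k)/k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants.

The *intensity* of a random set of points is the density of their expected number. Under $\mathcal U$, the intensity of the weights of a document and the expected number of weights above $x$ are
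$$\lambda_0(x)=k(k-1)(1-x)^{k-2},\qquad \Lambda_0(x)=k(1-x)^{k-1}.$$
For $k\ge3$, ordered pairs of distinct weights have intensity
$$k(k-1)^2(k-2)(1-x-y)^{k-3}\,\mathbf 1_{x+y<1}\ \le\ \frac{\lambda_0(x)\lambda_0(y)}{(1-x)(1-y)},\tag{1}$$
since $1-x-y\le(1-x)(1-y)$.

For a function $u$, let $Su=\sum_i u(w_i)$. The next lemma is a calculation familiar from the Kac walk (Carlen et al., 2003). Appendix A.1 gives the proof.

**Lemma 2.1.** *Under $\mathcal U$, for all $k\ge2$, $\operatorname{Var}(Su)\le2\int u^2\lambda_0$. If $k\ge3$ and $u$ is orthogonal to the affine functions in $L^2(\lambda_0)$, then $\operatorname{Var}(Su)\ge\frac12\int u^2\lambda_0$.*

**Lemma 2.2.** *If a learner achieves error $\epsilon$, then the coordinatewise median of $L$ independent runs has error at most $10\epsilon$ with probability $1-e^{-\Omega(L)}$.*

*Proof.* With that probability at least $0.6L$ runs succeed. In each coordinate, at least $L/2$ runs err by as much as the median does, and at least $0.1L$ of these are successful. So the median's error is at most $10/L$ times the total error of the successful runs. ∎

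### Relation to the Two-Paragraph Model

Consider a noise-free corpus satisfying the assumptions of Blum and Haghtalab, in which a constant fraction of the documents follow $\mathcal P$ and the rest are pure. Their Section 5.3 recovers the unit vectors $\mathbf v_i$ exactly, from a number of documents that does not depend on $\epsilon$. We can then compute all scores and recognize the pure documents. What remains is the problem above.

Conversely, given scores $\mathbf t$, let $\mathbf v_i=\mathbf e_i$, form two paragraphs by padding $\mathbf t$ with independent Gaussian coordinates, and add pure documents. This corpus satisfies their noise-free assumptions. All links in our lower bounds have $t_{\max}=1$, so neither the padding nor the pure documents reveal anything about $f$. Our lower bounds therefore hold in their model.

## 3 A First Case: Two Topics

With two topics, the equations say nothing about perturbations of $f$ that are antisymmetric about $1/2$.

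**Theorem 3.1.** *Let $k=2$. Under $\mathcal U$, the optimal error is $\Theta(m^{-1/2})$. For every $B>1$, the optimal error over $B$-regular priors is bounded below by a positive constant independent of $m$.*

*Proof.* Under $\mathcal U$, the link is the distribution function of $t_1$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the empirical distribution function has expected uniform error $O(m^{-1/2})$.

For the lower bound, compare the identity with $f_1(t)=t+\delta\sin2\pi t$, where $\delta\le1/(4\pi)$. Under both links $t_2=1-t_1$. The density of $t_1$ is $1$ in the first case and $f_1'\ge1/2$ in the second. So the errors of any predictor on the two instances sum to at least $\int_0^1\delta|\sin2\pi t|\,dt=2\delta/\pi$. The $\chi^2$-divergence per document is $2\pi^2\delta^2$. For $\delta=c/\sqrt m$ with $c$ small, the two samples have total variation distance below $1/3$, so no learner achieves error below $\delta/\pi$ on both.

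Finally, fix a small $\delta$ depending on $B$, and pair the identity link with the prior of density $f_1'$. The two samples now have the same law. ∎

The last example works for every $k$ if mixed documents use only topics 1 and 2. Thus the assumptions of Blum and Haghtalab alone do not determine the mixture.

## 4 The Lower Bound

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that for all $k\ge3$ and $m\ge Ck^3$, no learner achieves error $c\sqrt r/m$ from $m$ documents. This holds even if the prior is $\mathcal U$ and the link satisfies $0.99\le f'\le1.01$.*

**The Construction:** We generate $M=m+1$ documents, so that the equation of the test document is accounted for. Split an interval $[0,\tau]$ into $d=KM$ *blocks* of length $\ell=\tau/d$. For a large absolute constant $k_1$, the parameters are as follows.

- If $k>k_1$, let $\tau=r/2$ and $K=1000$. A block is *inner* if it lies in $[0,1/k]$.
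- If $k\le k_1$, let $\tau=1/2$ and $K=2k_1^2$. Every block is inner.

The constants in the first case will not depend on $k_1$. Let $d_0$ be the number of inner blocks, and let $\nu_I=M\int_I\lambda_0$. In both cases,
$$d_0\asymp d/\ln k,\qquad \nu_I\gtrsim\sqrt k\ln k\ \text{ for all }I,\qquad \nu_I\asymp k\ln k\ \text{ for inner }I.\tag{2}$$

For $I=[e,e+\ell]$, let $\varphi_I(t)=\sin^2(\pi(t-e)/\ell)$ on $I$, and $0$ elsewhere. Our random link is
$$f=f_0+\sum_I\theta_Ia_I\varphi_I,\qquad a_I=\frac{c_0\ell}{\sqrt{1+\nu_I}},\qquad f_0(t)=t+c_1\sum_{l=1}^{kM}\theta'_l\,t^{l-1}\prod_e(t-e).$$
The product runs over the block endpoints and the point $1$. The polynomial term serves only to make a certain matrix have full rank.

All $\theta_I$ and $\theta'_l$ are independent, with density proportional to $\cos^{R^2}(\theta/R)$ on $[-\pi R/2,\pi R/2]$, where $R^2=3+\ln k$. By (2), $R^2\lesssim\nu_I$. So a small absolute constant $c_0\le1/4$ and a sufficiently small $c_1=c_1(k,M)>0$ ensure $|f'-1|\le0.01$.

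The link maps each block onto itself. Hence the number $N_I$ of scores in $I$ has mean $\nu_I$, and by Lemma 2.1 its variance is at most $2\nu_I$. Call a score $t\in I$ *central* if $\varphi_I(t)\ge1/2$. Call $I$ *full* if it has at least $\nu_I/10$ central scores.

**Analysis:** Let $\mathbf t=(t_{ji})$ denote all $kM$ scores. The $M$ equations are affine in $\theta$, with coefficient matrix
$$A_{jI}=a_I\sum_i\varphi_I(t_{ji}).$$
Let $\Pi$ be the orthogonal projection onto $\ker A$. The entry $\Pi_{II}$ measures how free the equations leave $\theta_I$. The first lemma below says that many inner blocks are left free. The second says that free coordinates cannot be estimated.

**Lemma 4.2 (Free directions).** $\ \mathbb E\sum_{I\text{ inner and full}}\Pi_{II}\gtrsim d_0$.

**Lemma 4.3 (Uncertainty).** *For all functions $\hat\theta_I$ of $(\mathbf t,\theta')$ and all $\delta>0$,*
$$\mathbb E\sum_{I\text{ inner}}\Pi_{II}\,\mathbf 1\{|\hat\theta_I-\theta_I|\le\delta\}\lesssim\delta d_0.$$

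*Proof of Theorem 4.1.* Predict the weights of each document by training the learner on the other $m$, and condition on the learner's random choices. Let $\hat\theta_I$ be a median of $(\hat w_{ji}-f_0(t_{ji}))/(a_I\varphi_I(t_{ji}))$ over the central scores in $I$, or $0$ if there are none.

Fix a small constant $\delta$. Since $\Pi_{II}\le1$, the two lemmas show that in expectation $\Omega(d_0)$ full inner blocks have $|\hat\theta_I-\theta_I|>\delta$. In each such block, at least $\nu_I/20$ predictions are wrong by at least $\delta a_I/2$. By (2), inner blocks satisfy
$$d_0\nu_I\asymp kM,\qquad a_I\asymp\frac{\sqrt r}{kM}.$$
Thus, in expectation, a constant fraction of the $kM$ predictions are wrong by $\Omega(\sqrt r/(kM))$.

By symmetry, the same holds for the $k$ coordinates of a fresh test document. This fraction, averaged over the test document, lies in $[0,1]$. It therefore exceeds a positive constant with constant probability over the link and the training set. So for some link, every given learner has error $\Omega(\sqrt r/m)$ with probability at least an absolute constant.

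Apply this conclusion to the median of a constant number of runs. Lemma 2.2 then gives the theorem. ∎

### 4.1 Proof of Lemma 4.2 — Free Directions

Fix the link, so that the documents are independent.

**The case $k\le k_1$.** Here $\nu_I\le1/4$, so one central score makes a block full. The density of $(w_1,w_2)$ is bounded below on $[0,1/4]^2$, and two weights of one document share a block with probability $O(\ell)$. So with probability $\Omega(1)$, the first two scores of a given document are central in distinct blocks $I,J$ containing none of its other scores.

With conditional probability at least $1/2$, no other document meets $I\cup J$. Columns $I$ and $J$ of $A$ are then supported on a single row. So $\ker A$ contains a unit vector supported on $\{I,J\}$, and $\Pi_{II}+\Pi_{JJ}\ge1$. Different documents give disjoint pairs. The expected sum is therefore $\Omega(M)=\Omega(d_0)$.

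**The case $k>k_1$.** The function $\lambda_0$ is nearly constant on each block. So the number of central scores in $I$ has mean at least $\nu_I/3$, and its variance is at most twice its mean. Hence $I$ is full with probability $1-O(k^{-1/2})$. It suffices to prove $\mathbb E\operatorname{tr}(D\Pi)\ge d_0/2$, where $D$ is the coordinate projection onto the inner blocks.

Multiply $A$ by $\sqrt M/(c_0\ell)$, which preserves its kernel. A row is then
$$X=\sum_i\Phi(w_i),\qquad \Phi_I=\sqrt{M/(1+\nu_I)}\ \varphi_I\circ f^{-1}.$$
The coordinates of $\Phi$ have disjoint supports. They satisfy $\frac1{20}\le\int\Phi_I^2\lambda_0\le1$, and $\|\Phi(x)\|^2\lesssim d/\sqrt k$ for all $x$.

For a fixed symmetric matrix $Q$ with eigenvalues in $[0,1]$, write
$$X^\top QX=\sum_i\Phi(w_i)^\top Q\Phi(w_i)+\sum_{i\ne i'}\Phi(w_i)^\top Q\Phi(w_{i'}).$$
The first sum has mean in $[\operatorname{tr}Q/20,\operatorname{tr}Q]$. By Lemma 2.1, its variance is at most $2\max_x\|\Phi(x)\|^2\operatorname{tr}Q\lesssim d^2/\sqrt k$. By Cauchy–Schwarz and (1), the second sum has mean absolute value at most
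$$k\Big(4\sum_{I,J}Q_{IJ}^2\Big)^{1/2}\le2k\sqrt d.$$
Since $d\ge k^3$, Chebyshev's and Markov's inequalities give
$$\mathbb E\,X^\top QX\le\operatorname{tr}Q+2k\sqrt d,\qquad \Pr[X^\top QX<d/100]\lesssim k^{-1/2}\ \text{ if }\operatorname{tr}Q\ge d/2.\tag{3}$$

Let $\Pi_j$ project onto the orthogonal complement of the first $j$ rows. Then
$$\operatorname{tr}(D\Pi_{j-1})-\operatorname{tr}(D\Pi_j)=\frac{\|D\Pi_{j-1}X_j\|^2}{\|\Pi_{j-1}X_j\|^2}\le1,$$
where $0/0=0$. The row $X_j$ is independent of $\Pi_{j-1}$. Apply the first part of (3) to $Q=\Pi_{j-1}D\Pi_{j-1}$, whose trace is at most $d_0$, and note that $2k\sqrt d\le d_0$. Apply the second part to $Q=\Pi_{j-1}$, whose trace is at least $d-M\ge d/2$. The expected decrease is thus at most $200d_0/d+O(k^{-1/2})$.

Summing over the $M=d/1000$ rows,
$$\mathbb E\operatorname{tr}(D\Pi)\ge d_0-d_0/5-O(d/\sqrt k)\ge d_0/2$$
when $k_1$ is large. ∎

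### 4.2 Proof of Lemma 4.3 — Uncertainty

Different links put the scores on different surfaces, so there is no likelihood in the usual sense. We first identify the posterior. Let $p(\theta,\theta',\mathbf t)$ be the prior density of $(\theta,\theta')$ multiplied by $\prod_{j,i}f'(t_{ji})$.

**Claim 4.4.** *Given $(\mathbf t,\theta')$, the vector $\theta$ has density proportional to $p$ on a translate of $\ker A$.*

*Proof.* Let $O$ be the open set on which the scores are distinct, lie in $(0,1)$ and avoid the block endpoints. It has probability one. The map $G=(\sum_if(t_{ji}))_{j\le M}$ is affine in $(\theta,\theta')$. On $O$, its coefficient matrix $\tilde A(\mathbf t)$ has rank $M$, because the polynomials in $f_0$ interpolate arbitrary values at $kM$ such points.

For a continuous function $\Xi$ with compact support in $\{\mathbf t\in O\}$, consider
$$\lim_{\varepsilon\to0}\ (2\varepsilon)^{-M}\int\Xi\,p\ \mathbf 1\{\|G-\mathbf 1\|_\infty<\varepsilon\}\,d\theta\,d\theta'\,d\mathbf t.$$
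Integrate first in $\mathbf t$, substituting $w_{ji}=f(t_{ji})$. The Jacobian is the product appearing in $p$, so the limit is a constant multiple of $\mathbb E\,\Xi$. Integrating first in $(\theta,\theta')$ shows that the limit is also
$$\int\det(\tilde A\tilde A^\top)^{-1/2}\Big(\int_{\{G=\mathbf 1\}}\Xi\,p\Big)\,d\mathbf t.$$
The determinant depends only on $\mathbf t$. So given $\mathbf t$, the parameters have density proportional to $p$ on the affine space $\{G=\mathbf 1\}$. Now condition on $\theta'$. ∎

As a function of $\theta$, $p$ is $C^2$ with compact support. The bumps have disjoint supports, so the Hessian of $-\ln p$ in $\theta$ is diagonal. Its entries are
$$\Gamma_J=1+\tan^2\frac{\theta_J}R+\sum_{t_{ji}\in J}\Big(\frac{a_J\varphi_J'(t_{ji})}{f'(t_{ji})}\Big)^2\le2+E_J,\qquad E_J=\tan^2\frac{\theta_J}R+\frac{|N_J-\nu_J|}{1+\nu_J}.$$
The reduction formula for powers of the cosine gives $\mathbb E\tan^2(\theta_J/R)=1/(R^2-1)$. Together with (2), this yields $\mathbb E E_J\lesssim1/\ln k$.

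Let $v=\Pi\mathbf e_I$, and let $\chi$ clip a number to $[-\delta,\delta]$. On the affine space of Claim 4.4, both $\partial_v\big(\chi(\theta_I-\hat\theta_I)\,p\big)$ and $\partial_v^2p$ integrate to zero. These two identities give
$$\mathbb E\big[\Pi_{II}\mathbf 1\{|\hat\theta_I-\theta_I|\le\delta\}\big]\le\delta\,\mathbb E|\partial_v\ln p|,\qquad \mathbb E(\partial_v\ln p)^2=\mathbb E\sum_J\Pi_{IJ}^2\Gamma_J.$$
Every row and column of $\Pi$ has norm at most one, so
$$\mathbb E\sum_{I\text{ inner}}\sum_J\Pi_{IJ}^2\Gamma_J\le2d_0+\sum_J\mathbb EE_J\lesssim d_0+\frac d{\ln k}\lesssim d_0.$$
Summing the first inequality over inner $I$ and applying Cauchy–Schwarz proves the lemma. ∎

## 5 A Matching Algorithm

**The Setting:** We treat two cases together.

- *Case 1.* The prior is $\mathcal U$, and $k$ exceeds a large absolute constant. All constants are absolute. Set $\eta=1/8$ and $s=1$.
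- *Case 2.* The prior is $B$-regular and $k\ge3$. Constants may depend on $k$ and $B$. Let $\eta\le1/8$ be a sufficiently small constant, and set $s=1/k$.

A further small constant $\gamma\le\eta$ is fixed in Section 5.1. We assume $m\ge Ck^4$, where $C$ is chosen last.

**Algorithm and Results:** We begin with the quantile-matching estimate $q$. In Case 1 its local increments are accurate, although its errors accumulate over long distances. To correct it, we label each score using the other scores of its document, and average these labels over short random blocks. The largest weights are too rare to be estimated this way, so we handle them last.

> **Algorithm 1.** Every draw uses fresh documents.
>
> **Phase 1.** Draw $m$ documents. Let $\hat\Lambda(t)$ be the number of their scores above $t$, divided by $m$. Call a score *small* if $\hat\Lambda(t)\ge\eta$, and call a document small if all its scores are. On small scores, set $q=\Lambda_0^{-1}\circ\hat\Lambda$ and $g=q$.
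>
> **Phase 2.** Let $J=\lceil\ln^2m\rceil$. For $j=J,\dots,1,0$, run the following round with $N=\lceil m/(j+1)^2\rceil$. In round $0$, use $s=1$ in both cases.
> 1. Draw $N$ documents. Make each of their small scores $t$ a *cut*, independently with probability $\gamma/(\hat\Lambda(t)\ln k)$. The cuts divide the small scores into blocks.
> 2. Draw $N$ small documents, and let $\sigma$ be their average value of $\sum_ig(t_i)$.
> 3. Draw $N$ small documents. Give each score $t_i$ the label $y_i=g(t_i)-s\big(\sum_lg(t_l)-\sigma\big)$.
> 4. On each block that received a label, replace $g$ by $q$ plus the block's average of $y_i-q(t_i)$. Leave $g$ unchanged on the other blocks.
>
> Then draw one small document $\mathbf t$, and set $\hat f=(g-g(0))/\sum_i(g(t_i)-g(0))$ on small scores.
>
> **Phase 3.** Draw $m$ documents. In each one with exactly one non-small score, label that score by $1$ minus the sum of $\hat f$ over the others, clipped to $[0,1]$. For non-small $t$, let $\hat f(t)$ be the label of the next labeled score above $t$, or $1$ if there is none.
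>
> **Output.** Apply $\hat f$ to all scores except the largest, and give the remaining weight to the largest.

**Theorem 5.1.** *Let $k\ge3$. For every link, Algorithm 1 uses $O(m)$ documents and polynomial time, and achieves the following errors.*

1. *Under $\mathcal U$, for $m\ge Ck^4$, it achieves error $O(\sqrt r/m)$, with absolute constants.*
2. *Under an unknown $B$-regular prior, for $m\ge C(k,B)$, it achieves error $O_{k,B}(1/m)$.*

The algorithm only compares scores, so in the analysis we take $f$ to be the identity. It also ignores the names of the topics, so we may symmetrize $\mathcal P$.

Let $\lambda$ be the intensity of the weights under $\mathcal P$, and let $\Lambda(x)=\int_x^1\lambda$. The small weights form an interval $[0,\tau)$. Let $\mu$ be the intensity of the weights of a document conditioned to be small, and write $\mu(I)=\int_I\mu$. Norms and orthogonality of functions now refer to $L^2(\mu)$. Let $e(x)=q(x)-x$, and let $\mathcal G$ be the event that $\sup|\hat\Lambda-\Lambda|\le\eta/4$.

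**Lemma 5.2 (Phase 1).** *We have $\Pr[\mathcal G]\ge0.99$. On $\mathcal G$, a document is small with probability at least $1/2$, and*
$$\tau\asymp r,\qquad 1-\tau\gtrsim1,\qquad \mu\asymp\lambda\asymp\lambda_0\asymp k\hat\Lambda\gtrsim k\ \text{ on }[0,\tau).$$
*For $|x-y|\le1/k$, with expectations restricted to $\mathcal G\cap\{x,y<\tau\}$, we have in Case 1*
$$\mathbb E\,e(x)^2\lesssim\frac1{mk\lambda_0(x)},\qquad \mathbb E(e(x)-e(y))^2\lesssim\frac{|x-y|}{m\lambda_0(x)},$$
*and in Case 2, $\mathbb E(e(x)-e(y))^2\lesssim|x-y|/m+|x-y|^2$.*

The effect of one round on the error is governed by the operators
$$Tu(x)=\mathbb E\Big[\sum_{i\ge2}u(w_i)\ \Big|\ w_1=x,\text{ small}\Big],\qquad Hu=u-s(u+Tu).$$
We have $\langle u,v+Tv\rangle=\mathbb E[Su\,Sv\mid\text{small}]$, so $T$ is self-adjoint. It maps $1$ to $k-1$ and $x$ to $1-x$. Hence $T$ and $H$ preserve the affine functions and their orthogonal complement.

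**Lemma 5.3 (Contraction).** *On $\mathcal G$, if $u$ is orthogonal to the affine functions, then for all $x<\tau$:*

- *(a) $|Tu(x)|\lesssim\|u\|/k$.*
- *(b) $\mathbb E[(\sum_{i\ge2}u(w_i))^2\mid w_1=x,\text{ small}]\lesssim\|u\|^2$.*
- *(c) In rounds $j\ge1$, $\|Hu\|\le\rho\|u\|$ for a constant $\rho<1$.*

**Lemma 5.4 (Phase 2).** *With probability at least $0.9$, $\mathcal G$ holds and $\int_0^\tau|\hat f(x)-x|\lambda_0(x)\,dx\lesssim\sqrt r/m$.*

**Lemma 5.5 (Phase 3).** *On $\mathcal G$, given Phases 1 and 2, the output has expected error $\lesssim\int_0^\tau|\hat f(x)-x|\lambda_0(x)\,dx+1/(km)$.*

Lemma 5.4 is the main step, and we prove it below. The other three lemmas are proved in Appendix A.

*Proof of Theorem 5.1.* On $\mathcal G$ the expected number of draws is $O(m)$, because $\sum_j(j+1)^{-2}$ converges. We stop the algorithm if it exceeds 100 times this bound. Lemmas 5.4 and 5.5 and Markov's inequality then give error $O(\sqrt r/m)$ with probability at least $2/3$ in both cases. Part 2 is Case 2. Part 1 follows from Case 1 for large $k$, and from Case 2 with $B=1$ for the finitely many other values of $k$. ∎

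### 5.1 Proof of Lemma 5.4 — Phase 2

Until $\gamma$ is fixed, only constants written $C_\gamma$ depend on it. Consider one round, and condition on the past and on $\mathcal G$. Let $I(x)$ be the block containing $x$, and put
$$\ell=\frac r{\gamma N},\qquad X(x)=N\mu(I(x)).$$
Thus $X(x)$ is the expected number of labels in that block. Let $\mathcal C$ be the event that every block is shorter than $\gamma/k^3$. Our assumption on $m$ gives $N\ge k^3m^{0.1}$.

**Claim 5.6.** *The expected number of blocks is $O(\gamma N)$, and $\Pr[\mathcal C]\ge1-1/m$. For $x,y<\tau$,*
$$\Pr[y\in I(x)]\le e^{-c|x-y|/\ell},\qquad \mathbb E\big[X(x)^{-1/2}\mathbf 1_{\mathcal C}\big]\lesssim\sqrt{\frac\gamma{r\lambda_0(x)}}\lesssim\sqrt\gamma.$$

*Proof.* In an interval of length $z$, one document makes $\Theta(\gamma z/r)$ cuts in expectation. By (1), it makes $O((\gamma z/r)^2)$ pairs of cuts. So it cuts the interval with probability $\Theta(\gamma z/r)$. This gives the number of blocks and the exponential bound. A union bound over a grid of spacing $\gamma/(2k^3)$ gives the bound on $\Pr[\mathcal C]$.

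If $|I(x)|\le z<\tau$, then some cut lies within $z$ of $x$. Hence $\Pr[|I(x)|\le z]\lesssim z/\ell$, and integrating gives $\mathbb E|I(x)|^{-1/2}\lesssim\ell^{-1/2}$. On $\mathcal C$ we have $X(x)\asymp N\lambda_0(x)|I(x)|$, which finishes the proof. ∎

At the start of the round, write $g(x)=a+bx+u(x)$ with $u$ orthogonal to the affine functions. Write the updated function as $a+bx+\Delta(x)$. A bar denotes the $\mu$-average over each block. Put
$$\phi(x)=bx-q(x),\qquad V(x)=\frac1{|I(x)|}\int_{I(x)}(\phi(y)-\phi(x))^2\,dy.$$

**Claim 5.7.** *Given cuts satisfying $\mathcal C$, the block $I(x)$ receives no label with probability at most $e^{-cX(x)}$, and*
$$\mathbb E\big[(\Delta(x)-\overline{Hu}(x))^2;\ I(x)\text{ labeled}\big]\lesssim V(x)+\min\Big\{1,\frac1{X(x)}\Big\}\Big((1-s)\overline{u^2}(x)+\|u\|^2\Big)+\frac{k\|u\|^2}N.\tag{4}$$

*Proof.* Let $I=I(x)$, and let $n_I$ count the weights of one small document in $I$. On $\mathcal C$ we have $\mu(I)\lesssim1/k$, and $\mu$ varies by a bounded factor on $I$. By (1), $\mathbb En_I^2\lesssim\mu(I)$. So a small document meets $I$ with probability $p_I\asymp\mu(I)$, which proves the first assertion.

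Let $Z_i=u(w_i)-s\,Su$ and $\omega=\sigma-ka-b$. On a labeled block,
$$\Delta(x)=\operatorname{avg}\big(\phi(w_i)-\phi(x)\big)+\operatorname{avg}(Z_i)+s\omega,$$
where the averages run over the labeled weights in $I$. We bound the three terms.

For the last, $\omega$ averages $N$ copies of $Su$, which has mean zero and second moment at most $k\|u\|^2$.

Now condition on which documents meet $I$, and let $N'\ge1$ be their number. These documents are independent, and they supply at least $N'$ labels. By Jensen's inequality, the first average has second moment at most $p_I^{-1}\int_I(\phi-\phi(x))^2\mu\lesssim V(x)$.

For the second average, let $Y=\sum_{i:w_i\in I}(Z_i-\overline{Hu}(x))$ for one document. It has mean zero and vanishes unless the document meets $I$. So it also has mean zero given that the document meets $I$. The second average therefore has mean squared deviation at most $\mathbb EY^2/(p_IN')$ from $\overline{Hu}(x)$. For the binomial variable $N'$, we have $\mathbb E[1/N';N'\ge1]\le\min\{1,2/(Np_I)\}$. It remains to show
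$$\mathbb EY^2\lesssim(1-s)\int_Iu^2\mu+\mu(I)\|u\|^2.$$

By Cauchy–Schwarz, Jensen's inequality and $\mathbb En_I^2\lesssim\mu(I)$,
$$\mathbb EY^2\lesssim\mathbb E\Big[n_I\sum_{w_i\in I}Z_i^2\Big].$$
Without the factor $n_I$, Lemma 5.3(b) gives the required bound. This settles Case 2, where $n_I\le k$.

In Case 1, $s=1$, and we must add the contribution of pairs of weights in $I$. Given two small weights $w_1,w_2$, the others have intensity $O(\lambda_0)$ on $[0,\tau)$, by the calculation in (1). Hence $\mathbb E[Z_1^2\mid w_1,w_2]\lesssim u(w_2)^2+k\|u\|^2$. The pairs thus contribute
$$O\Big(\mu(I)\int_Iu^2\mu+k\mu(I)^2\|u\|^2\Big)=O(\mu(I)\|u\|^2).\qquad∎$$

From now on, expectations are restricted to $\mathcal G$ and to the events $\mathcal C$ of all rounds so far. Pointwise statements are also restricted to $x<\tau$. At the start of a round, let
$$\alpha^2=\mathbb E\|u\|^2,\qquad \beta^2=\mathbb E(b-1)^2.$$

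**The error within blocks.** We have $\phi(x)=(b-1)x-e(x)$. Also, $y\in I(x)$ implies $|I(x)|\ge|x-y|$. Claim 5.6 and Lemma 5.2 therefore give, in round $j$,
$$\mathbb EV(x)\lesssim\beta^2\ell^2+\int_{|y-x|\le 1/k}\frac{\mathbb E(e(x)-e(y))^2}{|x-y|}\,e^{-c|x-y|/\ell}\,dy\le C_\gamma(1+k\beta)^2(j+1)^4\frac r{m^2\lambda_0(x)}.\tag{5}$$
The last step uses $\lambda_0\le k^2$ and $r\le1$.

**Rounds $j\ge1$.** Integrate (4) against $\mu$. Since $X$ is constant on blocks, the bar on $u^2$ can be dropped. The integral $\int\mu/X$ is the number of blocks divided by $N$. On unlabeled blocks $\Delta=u$, so these contribute at most $2\int e^{-cX}(u^2+(Hu)^2)\mu$. Both $\min\{1,1/X\}$ and $e^{-cX}$ are $O(X^{-1/2})$, and $k^2/N\le\gamma$. Claim 5.6, (5) and $\tau\lesssim r$ now yield
$$\big(\mathbb E\|\Delta-\overline{Hu}\|^2\big)^{1/2}\le O(\gamma^{1/4})\,\alpha+C_\gamma(1+k\beta)(j+1)^2\frac rm.\tag{6}$$
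The next $u$ is a projection of $\Delta$, and $\|\overline{Hu}\|\le\rho\|u\|$. So for small $\gamma$,
$$\alpha_{\rm next}\le\frac{1+\rho}2\,\alpha+C_\gamma(1+k\beta)(j+1)^2\frac rm.\tag{7}$$

We must also keep the slope $b$ away from zero. Let $\chi$ be the function $x$ minus its $\mu$-mean. Since $\mu\gtrsim k^2$ on an interval of length $\Omega(1/k)$, we have $\|\chi\|^2\gtrsim1/k$. Moreover $\langle\overline{Hu},\chi\rangle=\langle Hu,\bar\chi-\chi\rangle$ and $|\bar\chi-\chi|\le\gamma/k^3$. Therefore
$$|b_{\rm next}-b|=\frac{|\langle\Delta,\chi\rangle|}{\|\chi\|^2}\lesssim\sqrt k\,\big(\|\Delta-\overline{Hu}\|+\gamma\|u\|\big).$$
As long as $k\beta=O(1)$, summing (6) and (7) shows that the total change in $b$ has root mean square
$$O\big(\gamma^{1/4}\sqrt k\,\alpha_{\rm init}+C_\gamma\sqrt k\,J^3/m\big).\tag{8}$$

In Case 1, Lemma 5.2 gives $\mathbb E\|e\|^2\lesssim1/(km)$. So $\alpha_{\rm init}\lesssim(km)^{-1/2}$ and $\beta_{\rm init}\lesssim m^{-1/2}$. Then (8) is $O(m^{-1/2})$, which is much smaller than $1/k$.

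In Case 2, $\alpha_{\rm init}$ and $\beta_{\rm init}$ are $O(1)$. The function $q$ is nondecreasing. On $\mathcal G$ it is at most $\Lambda_0^{-1}(2)$ on an initial interval of constant length, and at least $\Lambda_0^{-1}(1)$ on a final one. Hence the initial slope satisfies
$$b\asymp\iint(q(x)-q(y))(x-y)\,\mu(x)\mu(y)\,dx\,dy\gtrsim1.$$
Choosing $\gamma$ small and then $m$ large makes (8) as small a constant as we wish.

In both cases, induction over the rounds shows that $k\beta=O(1)$ throughout. Fix $\gamma$ accordingly, and small enough that the block $I(0)$ of round $0$ is unlabeled with probability at most $0.01$. At the start of round $0$, (7) gives $\alpha\lesssim r/m$. By (8) and Chebyshev's inequality, $b\gtrsim1$ except with probability $0.01$.

**Round $0$.** Now $s=1$, $H=-T$ and $N=m$. Combining (4), (5), Claim 5.6 and Lemma 5.3(a), we obtain for every $x$
$$\mathbb E\big[|\Delta(x)|;\ I(x)\text{ labeled}\big]\lesssim\frac\alpha k+\frac{\sqrt r}{m\sqrt{\lambda_0(x)}}+\frac\alpha{\sqrt{r\lambda_0(x)}}\lesssim\frac{\sqrt r}{m\sqrt{\lambda_0(x)}}.\tag{9}$$
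Since $\int_0^1\sqrt{\lambda_0}\le2$, labeled blocks contribute $O(\sqrt r/m)$ to $\mathbb E\int|\Delta|\mu$. By Claim 5.6 and Cauchy–Schwarz, unlabeled blocks contribute at most a constant times
$$\mathbb E\int_0^\tau\frac{|u|\,\mu}{\sqrt{r\lambda_0}}\lesssim\alpha\lesssim\frac rm.$$
At $x=0$, the bound in (9) is $O(\sqrt r/(km))$. As $\int\mu=k$, Markov's inequality gives
$$W:=\int|\Delta-\Delta(0)|\,\mu\lesssim\sqrt r/m$$
except with probability $0.02$, counting the event that $I(0)$ is unlabeled.

The denominator of $\hat f$ is $\hat b=b+\sum_i(\Delta(w_i)-\Delta(0))$. So $|\hat b-b|\le100W$ except with probability $0.01$, and in particular $\hat b\gtrsim1$. Finally,
$$\hat f(x)-x=\frac{(b-\hat b)x+\Delta(x)-\Delta(0)}{\hat b},\qquad \int x\,\mu(x)\,dx=1.$$
Thus $\int|\hat f(x)-x|\,\mu(x)\,dx\lesssim W$. The failure probabilities, including those of $\mathcal G$ and the events $\mathcal C$, sum to less than $0.1$. ∎

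## 6 Further Consequences and Open Problems

### 6.1 The Value of Labels

Suppose the prior is $\mathcal U$ and the training documents come with their mixtures. Predict each weight except the largest from the next labeled score below it, using $0$ if there is none.

By Lemma 2.1 and the second moment method, a document meets $[x-z,x]$ with probability $\Omega(\min\{1,z\lambda_0(x)\})$. So the expected error at $x$ is $O(1/(m\lambda_0(x)))+e^{-\Omega(m)}$. Weights other than the largest have intensity at most $\lambda_0(x)\min\{1,k(1-x)^{k-2}\}$, and this minimum integrates to $O(r)$. For $m\ge Ck^3$, the total error is therefore $O(r/m)$.

By Theorem 4.1, a learner without labels needs $\Omega(\sqrt{k/\ln k})$ times as many documents to reach the same small error.

### 6.2 Other Priors and Noise

Our sharp dependence on $k$ is proved for the uniform prior and $m\ge Ck^4$. We have not tried to optimize this threshold. Other Dirichlet priors have densities that vanish or blow up at the boundary, and their rates remain open. The boundary matters because the equations determine $f$ only up to an affine map, which we fix using weights near zero. The optimal rate when paragraphs are perturbed by noise is also open.

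## A Deferred Proofs

### A.1 Proof of Lemma 2.1

The operator $\mathcal Ku(x)=\mathbb E[u(w_2)\mid w_1=x]$ is self-adjoint on $L^2(\lambda_0)$. It maps $x^j$ to $(1-x)^j/\binom{k-2+j}j$. So the orthogonal polynomials form an eigenbasis, with eigenvalues $\kappa_j=(-1)^j/\binom{k-2+j}j$.

Subtracting the mean of $u$ does not change $\operatorname{Var}(Su)$ and does not increase $\int u^2\lambda_0$. For $u$ of mean zero,
$$\operatorname{Var}(Su)=\int u\,\big(u+(k-1)\mathcal Ku\big)\lambda_0.$$
For $j\ge1$ we have $(k-1)|\kappa_j|\le1$, which gives the upper bound. For $j\ge2$ and $k\ge3$ we have $(k-1)\kappa_j\ge(k-1)\kappa_3=-\frac6{k(k+1)}\ge-\frac12$, which gives the lower bound. ∎

### A.2 Proof of Lemma 5.2 — Phase 1

Applying DKW to each topic gives $\mathbb E\sup|\hat\Lambda-\Lambda|\lesssim k/\sqrt m$, so $\Pr[\mathcal G]\ge0.99$.

On $\mathcal G$ we have $\Lambda(\tau)\in[3\eta/4,5\eta/4]$. Since $\Lambda\asymp\Lambda_0$, this gives the bounds on $\tau$. It also shows that a document is small with probability at least $1-\Lambda(\tau)\ge1/2$. By the choice of constants, we may further assume
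$$k(1-\tau)^{k-6}\le\tfrac12\ \text{ in Case 1},\qquad \tau>\tfrac12\ \text{ and }\ k^2(1-\tau)^{k-2}\le\tfrac1{16}\ \text{ in Case 2}.\tag{10}$$
Under $\mathcal U$, given $w_1$, some other weight is non-small with probability at most $(k-1)(1-\tau)^{k-2}\le1/2$. Hence $\mu\asymp\lambda_0$. The remaining comparisons follow from $\lambda_0(x)=(k-1)\Lambda_0(x)/(1-x)$.

In Case 1, let $F=\hat\Lambda-\Lambda_0$. Lemma 2.1 gives
$$\mathbb EF(x)^2\le\frac{2\Lambda_0(x)}m,\qquad \mathbb E(F(x)-F(y))^2\le\frac{2|\Lambda_0(x)-\Lambda_0(y)|}m.$$
We have $e=Q(\Lambda_0+F)-Q(\Lambda_0)$, where $Q(z)=1-(z/k)^{1/(k-1)}$. For $z\le2k$, $|Q'(z)|\lesssim1/(kz)$ and $|Q''(z)|\lesssim1/(kz^2)$. On $\mathcal G$, $\sup|F|\le\Lambda_0(\tau)/3$. Also $\Lambda_0(x)\asymp\Lambda_0(y)$. Therefore
$$|e(x)|\lesssim\frac{|F(x)|}{k\Lambda_0(x)},\qquad |e(x)-e(y)|\lesssim\frac{|F(x)-F(y)|}{k\Lambda_0(x)}+\frac{|F(y)|\,|\Lambda_0(x)-\Lambda_0(y)|}{k\Lambda_0(x)^2}.$$
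Square and take expectations, using $|\Lambda_0(x)-\Lambda_0(y)|\asymp\lambda_0(x)|x-y|\lesssim\Lambda_0(x)$.

In Case 2, $Q$ is Lipschitz on $[\eta,k]$. The variable $\hat\Lambda(x)-\hat\Lambda(y)$ has mean $O(|x-y|)$ and variance $O(|x-y|/m)$. The stated bound follows. ∎

### A.3 Proof of Lemma 5.3 — Contraction

**Case 1.** The pair intensity $\mu_2(x,y)$ of a small document is proportional to $e^{\psi(x+y)}$, where $e^{\psi(z)}=(1-z)^{k-3}G(z)$. Here $G(z)$ is the probability that $k-2$ uniform weights with total $1-z$ are all small. By inclusion–exclusion,
$$G(z)=\sum_{j\ge0}(-1)^j\binom{k-2}j\Big(1-\frac{j\tau}{1-z}\Big)_+^{k-3}.$$
On $[0,2\tau]$, (10) gives $G\ge1/2$. For $j\ge1$, the first three derivatives of the $j$th term are
$$O\Big((j\ln k)^3\,\frac{k^j(1-\tau)^{j(k-6)}}{j!}\Big).$$
By (10) these sum to $O(\ln^3k)$. Thus $|\psi''|$ and $|\psi'''|$ are $O(k)$, and
$$\psi(x+y)=\psi(x)+\psi(y)-\psi(0)+\kappa xy+O(k\tau^3),\qquad \kappa=\psi''(0).$$

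Put $\vartheta=k\tau^2\asymp(\ln^2k)/k$. Then $|\kappa|\tau^2\lesssim\vartheta$ and $k\tau^3\lesssim\vartheta^2$. So for some positive function $p$,
$$\mu_2(x,y)=p(x)p(y)\big(1+\kappa xy+O(\vartheta^2)\big).$$
Integrating out $x$ shows that $\mu(y)$ is proportional to $p(y)(1+\kappa x_0y+O(\vartheta^2))$ for some $x_0\in[0,\tau]$. Consequently,
$$\frac{\mu_2(x,y)}{\mu(x)\mu(y)}=Z\big(1+\kappa(xy-x_0x-x_0y)+O(\vartheta^2)\big).$$
The constant $Z$ is $O(1)$, since $\iint\mu_2=k(k-1)$ and $\int\mu=k$. The main term is affine in $y$, so it is orthogonal to $u$. Hence
$$|Tu(x)|\lesssim\vartheta^2\int|u|\mu\le\vartheta^2\sqrt k\,\|u\|\lesssim\|u\|/k.$$
This is (a). It implies (c), because $\|Hu\|=\|Tu\|\lesssim\|u\|/\sqrt k$ and $k$ is large.

For (b), extend $u$ by zero. Given $w_1=x$, the other weights are uniform on a scaled simplex. Lemma 2.1 for $k-1$ topics and (1) bound the variance of $\sum_{i\ge2}u(w_i)$ by $O(\|u\|^2)$. Conditioning on an event of probability at least $1/2$ at most doubles a variance. Part (a) bounds the conditional mean.

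**Case 2.** Given $w_1=x<\tau$ and that the document is small, $w_2$ has bounded density. Cauchy–Schwarz gives (a) and (b).

For (c), we have $\mathbb E[(Su)^2\mid\text{small}]\le k\|u\|^2$. It suffices to prove a lower bound $\Omega(\|u\|^2)$, since the spectrum of $H$ on the orthogonal complement of the affine functions then lies in $[0,\rho]$.

Subtract from $u$ its affine projection in $L^2([0,\tau),\lambda_0)$, and extend the result $v$ by zero. Put $E=\int v^2\lambda_0\gtrsim\|u\|^2$. Under $\mathcal U$, Lemma 2.1 gives $\mathbb E\,Sv=0$ and $\mathbb E(Sv)^2\ge E/2$. By Cauchy–Schwarz and (10),
$$\mathbb E_{\mathcal U}[(Sv)^2;\text{ not small}]\le k(k-1)(1-\tau)^{k-2}E\le E/16.$$
Since $Sv$ has mean zero and $\Pr_{\mathcal U}[\text{small}]\ge1/2$, it follows that $\mathbb E_{\mathcal U}[Sv;\text{small}]^2/\Pr_{\mathcal U}[\text{small}]\le E/16$ as well. So for every real $z$,
$$\mathbb E_{\mathcal U}[(Sv-z)^2;\text{ small}]\ge E/2-E/16-E/16.$$
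On small documents $Su-Sv$ is constant, and $\mathcal P\ge\mathcal U/B$. This gives the lower bound. ∎

### A.4 Proof of Lemma 5.5 — Phase 3

The output's error is at most twice its error on the weights other than the largest. These weights are at most $1/2$. Let $E=\int_0^\tau|\hat f(x)-x|\lambda_0(x)\,dx$. Small weights contribute $O(E)$. This settles Case 2, where $\tau>1/2$.

In Case 1, fix $x\in[\tau,1/2]$. Let $Y$ be the distance to the next labeled weight above $x$, with $Y=1$ if there is none. One document supplies a labeled weight in $[x,x+z]$ with probability $\Omega(\lambda_0(x)\min\{z,1/k\})$. Therefore
$$\mathbb EY\lesssim\frac1{m\lambda_0(x)}+e^{-cm\Lambda_0(x)}\lesssim\frac1{m\lambda_0(x)}+(m\Lambda_0(x))^{-3/2}.$$

If $Y>1/4$, the error at $x$ is at most $4Y$. Otherwise the selected weight is at most $3/4$. Given its value, the other weights of its document have intensity $O(\lambda_0)$ by (1), so its label has expected error $O(E)$. In all, $\mathbb E|\hat f(x)-x|\lesssim E+\mathbb EY$.

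On $[\tau,1/2]$, weights other than the largest have intensity at most $2\lambda_0\Lambda_0$, and $\Lambda_0(\tau)\le1$. Their total contribution is at most a constant times
$$E+\frac1m\int_\tau^1\Lambda_0+m^{-3/2}\int_\tau^1\lambda_0\Lambda_0^{-1/2}\ \lesssim\ E+\frac1{km}+m^{-3/2}.$$
Since $m\ge k^2$, the last term is at most $1/(km)$. ∎
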